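# Independent Client Sampling under Hard Budgets: Exact Variance with Logarithmic Overshoot

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent client sampling gives federated learning a simple variance formula, but it meets its budget only on average. We ask how much spare capacity a server needs to keep exactly this variance, with the same inclusion probabilities, while never exceeding a hard limit. Suppose that $K$ clients are sampled in expectation and that their resource costs form a nonnegative matrix of rank $r$. We give a polynomial-time sampler whose loads always stay below their means plus $O(r\log(2+K/r))$ times the largest cost. The order $r\log K$ is optimal for every $r\ge3$ and $K\ge r^5$, whereas a constant suffices for $r\le2$. We also determine, up to one client at each end, which lower and upper limits on the cohort size can be enforced together.

## 1 Introduction

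In each round of federated learning (FL), a server draws a set $S$ from $N$ clients with inclusion probabilities $p_i\in(0,1]$. It estimates the aggregate update $\sum_i\lambda_i g_i$, where $\lambda_i>0$, by

$$\hat g=\sum_{i\in S}\frac{\lambda_i g_i}{p_i}.$$

The K-Vib sampler of Zeng et al. (2023) learns $p$ online and draws $S$ by the **independent sampling procedure (ISP)**. Following Horváth & Richtárik (2019) and Chen et al. (2020), it is designed around the identity

$$\mathbb V(S):=\mathbb E\Big\|\hat g-\sum_i\lambda_ig_i\Big\|^2=\sum_i\frac{1-p_i}{p_i}\lambda_i^2\|g_i\|^2. \tag{1}$$

The communication budget $K=\sum_ip_i$ is then only an expectation. Zeng et al. regard the fluctuation of $|S|$ as tolerable. A server, however, may face hard limits on bandwidth, memory and connections per gateway. Under the ISP, loads fluctuate by up to order $\sqrt K$, and any subset of clients can be drawn. Rejecting or trimming large cohorts changes the inclusion probabilities. This leads to our question:

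> *How far above its expected loads must a server provision if it wants the variance of the ISP, for all updates, and no overload in any round?*

**Contributions.** We show that the answer is $\Theta(r\log K)$ for cost matrices of rank $r\ge3$ when $K\ge r^5$, and $O(1)$ for $r\le2$. For the cohort size, we show that a single variance inequality decides which two-sided limits are achievable, up to one client at each end. Earlier rounding schemes for resource constraints reproduce independence approximately (Byrka et al., 2014; Harris et al., 2017; Bansal, 2019). Ours reproduce its second moments exactly. Appendix A gives a fuller comparison.

## 2 Preliminaries

Let $X\in\{0,1\}^N$ be the indicator of $S$. For $x\in[0,1]^N$, write $|x|=\sum_ix_i$. Inequalities between vectors are coordinatewise, and all implicit constants are absolute.

**Definition 2.1 (Pairwise independent sampling).** A *pairwise independent sampling procedure (PSP)* for $p$ satisfies $\mathbb EX_i=p_i$ and $\mathbb EX_iX_j=p_ip_j$ for all $i\ne j$.

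The following standard observation shows that these are the procedures our question concerns.

**Lemma 2.1 (Procedures that match the ISP).** *A procedure with marginals $p$ has variance at most the right side of (1) for all updates if and only if it is a PSP. In that case (1) holds with equality.*

*Proof.* The variance exceeds the right side of (1) by

$$\sum_{i\ne j}\frac{\operatorname{Cov}(X_i,X_j)}{p_ip_j}\lambda_i\lambda_j\langle g_i,g_j\rangle .$$

If one covariance is nonzero, taking $g_j=\pm g_i\neq0$ and all other updates zero makes this positive. ∎

Changing the estimator does not remove the need for pairwise independence. For bounded scalar outcomes, Aronow & Lopatto (2026, Theorem 2) prove that some unbiased estimator attains their minimax bound if and only if the design is pairwise independent.

**Definition 2.2 (Overshoot).** Let $C\in[0,1]^{d\times N}$, where $C_{ki}$ is the amount of resource $k$ used by client $i$. A procedure has *overshoot* at most $\Delta$ if

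$$CX\le Cp+\Delta\mathbf 1\qquad\text{with probability one.}$$

Let $\Delta^*(r,K)$ be the least $\Delta$ such that every instance with $\operatorname{rank}C\le r$ and $|p|\le K$ has a PSP with overshoot at most $\Delta$. Both $N$ and $d$ are unrestricted.

## 3 Case Study on the Cohort Size

We begin with the single resource $|S|$. Under every PSP it has mean $K$ and variance $\sigma^2=\sum_ip_i(1-p_i)$.

**Example 3.1.** Let $2\le m\le N$ and $p_i=(m-1)/(N-1)$. With probability $K/m$, draw a uniform set of $m$ clients. Otherwise draw nobody. This is a PSP, and its overshoot $m-K$ is less than one.

**Example 3.2.** Let $p_i=1/2$ and require three-wise independence. Then $Y=|S|-K$ has $\mathbb EY^3=0$. If $Y\le\Delta$ always, then

$$0\le\mathbb E[(\Delta-Y)(Y+\sigma)^2]=2\sigma^2(\Delta-\sigma).$$

Hence $\Delta\ge\sqrt{K/2}$, so small overshoot is special to pairwise independence.

**A low ceiling requires occasional small cohorts.** Example 3.1 obtains most of its size variance from rare empty rounds. These are unacceptable when a minimum cohort is required, as in secure aggregation. The next theorem describes the trade-off for arbitrary probabilities.

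**Theorem 3.1 (Achievable windows).** *Let $L\le U$ be integers. If some PSP always satisfies $L\le|S|\le U$, then*

$$(U-K)(K-L)\ge\sigma^2. \tag{2}$$

*Conversely, if (2) holds, some PSP always satisfies $L-1\le|S|\le U+1$. It can be sampled in $O(N^3)$ operations.*

Operation counts in this paper refer to real arithmetic with square roots. Necessity of (2) is the inequality of Bhatia & Davis (2000). The converse is proved in Appendix C.

**Interpretation of Theorem 3.1.** For integer $K$, the cohort can always be kept within $\lceil\sigma\rceil+1$ of $K$, and no radius below $\sigma$ is possible. For example, every probability vector with $K=111$ has a PSP that always selects between 99 and 123 clients.

Neither extra client can be dropped from the theorem. For $p=(1,1,\frac14,\frac14)$, condition (2) holds with $(L,U)=(1,3)$, but every PSP selects four clients with probability $1/16$. Complementing the two fractional probabilities and taking $(L,U)=(3,5)$ gives the same conclusion at the lower end.

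## 4 General Analyses of Hard Resource Budgets

With several resources, the rare drops in load must produce the right covariances for all resources at once. Our main theorem gives the cost of doing so.

**Theorem 4.1 (Optimal overshoot).**

1. *For $r\le2$, $\Delta^*(r,K)=O(1)$.*
2. *For $r\ge3$ and $K\ge r^5$, $\Delta^*(r,K)=\Theta(r\log K)$.*
3. *Let $K$ be sufficiently large and $2\log_2\log_2K+3\le d\le K^{1/5}$. The worst-case overshoot with $d$ resources is $O(d\log K)$ and $\Omega(d\log K/\log\log K)$.*
4. *Any overshoot bound that depends only on $d$ must be $\Omega(2^{d/2})$.*

**Interpretation of Theorem 4.1.** For a fixed set of resources, logarithmic spare capacity removes every overload. Its size is governed by the rank, so adding constraints in the span of existing ones does not increase the bound.

**Use with adaptive samplers.** The vector $p$ is arbitrary and may depend on earlier rounds. Our procedures can therefore replace the ISP inside K-Vib. Identity (1) continues to hold in each round, and the importance-weighted feedback has the same conditional means and covariances.

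Theorem 4.1 follows from the three theorems of the next section, as shown in Appendix D.4.

## 5 Theories of the Capped Sampler

### 5.1 Sampling as a Sequence of Moves

A **move** from $x\in[0,1]^N$ is a random $x'\in[0,1]^N$ whose increments $x_i'-x_i$ have mean zero and are pairwise uncorrelated. Equivalently, $\mathbb Ef(x')=f(x)$ for every multilinear polynomial $f$ of degree at most two.

Moves fix coordinates that are already $0$ or $1$. By bounded convergence, a sequence of moves that starts at $p$ and almost surely reaches a binary vector defines a PSP.

For $\alpha,\beta\ge0$, a **balanced choice** from $\{-\alpha,\beta\}$ is the mean-zero random variable on that set. Its second moment is $\alpha\beta$.

### 5.2 Upper Bound on the Overshoot

We choose directions using approximate $\ell_1$ Lewis weights (Lewis, 1978; Cohen & Peng, 2015). Appendix B proves the form we need.

**Lemma 5.1 (Weights and directions).** *Let $\tilde C$ have columns $\tilde c_1,\dots,\tilde c_n$ and rank at most $R-1$. In polynomial time one can find $a_j\in[1/n,1]$ and $h_j\in[-1,1]^n$ such that $\sum_ja_j\le2R$ and, with $u_j=e_j-a_jh_j$,*

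$$\tilde Ch_j=\frac{\tilde c_j}{a_j},\qquad \tilde Cu_j=0,\qquad \sum_ja_jh_jh_j^\top+\sum_j\frac{u_ju_j^\top}{a_j}=\operatorname{diag}(1/a_j). \tag{3}$$

Thus $-h_j$ increases no load and $u_j$ changes no load. Together, the two families have a diagonal second moment.

---

**Algorithm 1: Capped Sampler**

**Require:** $x\in[0,1]^N$ and a cost matrix $C$ of rank at most $R-1$.

While the set $F$ of fractional coordinates has size $n\ge512R$:

1. For $i\in F$, set $\delta_i=\min(x_i,1-x_i)$. Set $s_i=1$ if $x_i\ge1/2$ and $s_i=-1$ otherwise. *Applying* $y\in\mathbb R^F$ means adding $\delta_iy_i$ to each $x_i$.
2. Use Lemma 5.1 on $\tilde C=C_F\operatorname{diag}(\delta)$. Set
$$\rho=512R/n^2,\qquad t_j=\rho na_j,\qquad J=\{k:a_k\le4R/n\}.$$
3. Define the **main step** as follows.
   - Choose $j\in F$ uniformly. Apply $\tau h_j$, where $\tau$ is a balanced choice from $\{-1,t_j\}$.
   - If $\tau=t_j$, choose distinct $k,l\in J$ uniformly and put $v=s_ku_k-s_lu_l$. Apply $\tau'v$, where $\tau'$ is a balanced choice between the two extreme values that keep $x$ in the cube.
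4. Compute the second-moment matrix $\Sigma$ of $\tau'v$, counting this vector as zero when $\tau=-1$. Write
$$\rho\sum_j\frac{u_ju_j^\top}{a_j}-\Sigma=\sum_b\nu_bz_bz_b^\top,\qquad \|z_b\|_2=1,\quad\nu_b>0,\quad\nu=\sum_b\nu_b. \tag{4}$$
5. With probability $1/(1+\nu)$, perform the main step. With probability $\nu_b/(1+\nu)$, apply $\pm z_b$ with a uniform sign.

Round the remaining fractional coordinates independently.

---

**Theorem 5.1 (Upper bound).** *For every $p$ and every $C$ of rank at most $r$, some PSP has overshoot $O(r\log(2+K/r))$. It can be sampled in expected time polynomial in $N$, $d$ and $\log(1/\min_ip_i)$.*

*Proof sketch.* Equations (3) and (4) make each iteration a move. Loads increase only when a coordinate becomes integral, and then by $O(r/n)$. Summing over $n$ gives a logarithm. Running the algorithm on dyadic scales replaces $N$ by $K$. The full proof is in Appendix D.1.

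### 5.3 Lower Bound and the Role of Rank Three

**Theorem 5.2 (Lower bound).** *For all integers $m,\ell\ge1$, there is an instance with $p_i=1/2$, rank at most $3m$ and $K\le m^416^\ell$ on which every PSP has overshoot at least $m\ell/1300$.*

*If $\ell=2^q$ with $q\ge1$, the same bound holds on an instance with $2m(q+1)+1$ resources and $K\le4q^2m^416^\ell$.*

*Proof sketch.* Clients carry a parameter $\theta$ on $\ell$ dyadic scales. The costs $1$, $\theta$ and $(a-\theta)^2$ span three dimensions. They force each scale to contribute to the drops in cohort size. Drops in different blocks rarely coincide, so their contributions add. The full proof is in Appendix D.2.

**Theorem 5.3 (Rank at most two).** *If $\operatorname{rank}C\le2$, every $p$ has a PSP with overshoot $O(1)$.*

The proof uses convex separation and is given in Appendix D.3.

## 6 Discussion & Conclusion

**Extension & Limitation.** A PSP preserves the expectation of every multilinear quadratic. Our results therefore give lossless rounding for arbitrary quadratic binary objectives under packing constraints, with the stated additive violations.

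Higher moments are not preserved, so concentration and privacy guarantees for the ISP need separate analysis. The constants in Theorem 5.1 are large, and we report no experiments. Theorem 5.3 establishes existence only. We leave open the exact order for $K<r^5$ and the factor $\log\log K$ in Theorem 4.1(3).

In conclusion, the variance of independent client sampling is compatible with hard budgets. The necessary spare capacity is constant up to rank two and logarithmic from rank three onward.

# Appendices

## A Related Work

**Dependent Rounding.** The cube method (Deville & Tillé, 2004) walks in the kernel of the constraints and preserves marginals. Byrka et al. (2014) obtain near-independence on small sets. Harris et al. (2017) handle several knapsack constraints, with an independence error that decreases as more coordinates are left fractional. Bansal (2019) uses kernel steps whose covariance is bounded by a constant multiple of its diagonal, which is compatible with overshoot $O(r)$.

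These methods keep loads close to their means from both sides. A PSP cannot do that, since its cohort size must have variance $\sigma^2$. Our sampler adds large downward steps that cancel the correlations created in the kernel. Theorem 5.2 shows that the extra logarithm is a necessary price of exactness.

**Fixed-Size Sampling.** Priority sampling gives uncorrelated weights at a fixed sample size (Duffield et al., 2007). One extra sample makes its total variance optimal (Szegedy, 2006). It uses a random threshold in place of prescribed inclusion probabilities and treats a single cardinality constraint.

**Limited Independence.** Benjamini et al. (2012) study extremal distributions with identical marginals through the moment problem, a setting that includes Examples 3.1 and 3.2. Ramachandra & Natarajan (2020) give tight union and intersection bounds for pairwise independent events with arbitrary marginals. Their construction is the basic step of Lemma B.1. Raising small probabilities to a common level, also used there, resembles VarOpt sampling (Cohen et al., 2011).

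## B Useful Lemmas

**Lemma B.1 (Finishing under a ceiling).** *If $m\ge1$ is an integer and $|x|\le m-1$, there is a move from $x$ to a binary vector with at most $m$ ones.*

*Proof.* We maintain the invariant that $|x|$ minus its smallest positive coordinate is at most $m-1$. Once at most $m$ coordinates are positive, we round independently.

Otherwise, label a smallest positive coordinate by $0$, and let $j$ range over the other positive coordinates. The invariant gives $\sum_j(1-x_j)\ge1$. By continuity, some $w\in(x_0,1]$ satisfies

$$\sum_jq_j=1,\qquad q_j=(1-x_j/w)_+ .$$

Put $q_0=1-x_0/w\ge q_j$ and $P=\{0\}\cup\{j:q_j>0\}$. Draw a nonempty set $D\subseteq P$ as follows:

- With probability $1-q_0$, take one index $j$, chosen with probabilities $q_j$.
- With probability $q_0(1-q_0)$, take only $0$.
- With probability $q_0^2$, take $0$ and include each $j$ independently with probability $q_j/q_0$.

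Then $\Pr(i\in D)=q_i$ and $\Pr(i,i'\in D)=q_iq_{i'}$ for distinct $i,i'\in P$. Setting the coordinates in $D$ to $0$ and those in $P\setminus D$ to $w$ is therefore a move.

Since $\sum_{j\in P\setminus\{0\}}x_j=w(|P|-2)$, the new sum is at most $|x|-x_0+w$. Every positive coordinate is now at least $w$, so the invariant persists. Each iteration removes a positive coordinate and takes $O(N\log N)$ operations. ∎

**Proof of Lemma 5.1.** Let the rows of $B$ be a basis for the span of $\mathbf 1^\top$ and the rows of $\tilde C$. Its columns $b_i$ are nonzero. For positive weights $a$, put

$$W=\operatorname{diag}(1/a_i),\qquad G=WB^\top(BWB^\top)^{-1}BW .$$

The matrix $W^{-1/2}GW^{-1/2}$ is an orthogonal projection of rank at most $R$. Thus $G\succeq0$, $GW^{-1}G=G$ and $\sum_ia_iG_{ii}\le R$. Also $BG=BW$.

Start with $a_i=1$, so that $G_{ii}\le1$. Repeatedly use the update of Cohen & Peng (2015),

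$$a_i'=a_i\sqrt{G_{ii}}=\big(b_i^\top(BWB^\top)^{-1}b_i\big)^{1/2}.$$

Since $a'\le a$, we have $b_i^\top(BW'B^\top)^{-1}b_i\le(a_i')^2$, which says $G'_{ii}\le1$. Cauchy–Schwarz gives $\sum_i a_i'\le(R\sum_i a_i)^{1/2}$. Hence $\sum_ia_i\le2R$ after $O(\log\log(n+2))$ updates.

Set $h_j=Ge_j$. Its entries lie in $[-1,1]$ because $G\succeq0$ and $G_{ii}\le1$. The identity $BG=BW$ gives $\tilde Ch_j=\tilde c_j/a_j$ and $1/a_j=\mathbf 1^\top h_j\le n$. Finally, $u_j=a_j(W-G)e_j$, so $\tilde Cu_j=0$ and the two sums in (3) equal $G$ and $W-G$. ∎

## C Analysis of Cohort Windows: Proof of Theorem 3.1

Define the multilinear quadratic

$$
\begin{aligned}
Q(x)&=(U-|x|)(|x|-L)-\sum_ix_i(1-x_i)\\
&=-UL+(U+L-1)|x|-2\sum_{j<k}x_jx_k .
\end{aligned}
$$

A PSP supported in $[L,U]$ gives $Q(p)=\mathbb EQ(X)\ge0$, which is (2).

For the converse, we maintain $Q(x)\ge0$, which implies $L\le|x|\le U$. Let $i$ be the first fractional coordinate.

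**Case 1: $Q(x)>0$ or $\partial_iQ(x)=0$.** The values of $x_i$ in $[0,1]$ that keep $Q\ge0$ form an interval with the current value in its interior. Move to its endpoints by a balanced choice. Afterwards either $x_i$ is integral, or $Q=0$ and $\partial_iQ\ne0$.

In the remaining cases, $Q(x)=0$ and $\partial_iQ(x)\ne0$. The substitution $x\mapsto\mathbf 1-x$, $(L,U)\mapsto(N-U,N-L)$ preserves $Q$ and the desired conclusion. We may therefore assume $\partial_iQ(x)<0$.

**Case 2: at least $L$ coordinates equal one.** Finish by Lemma B.1 with $m=U+1$. Those coordinates stay at one, so the final size lies in $[L,U+1]$. If the substitution was used, it lies in $[L-1,U]$ in the original variables.

**Case 3: fewer than $L$ coordinates equal one.** Lower the fractional coordinates to zero one at a time, starting with $i$. After the first one we have $Q>0$, and at the end we have $Q<0$. In between lies a point $x-v$ with $Q(x-v)=0$, where $v\ge0$, $v_i=x_i$, and $v$ has at least two positive entries. Consequently,

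$$Q(x+zv)=-2\eta(z),\qquad \eta(z)=Hz(1+z),\qquad H=\sum_{j<k}v_jv_k>0 .$$

*Outcomes.* Let $\bar z>0$ be the largest $z$ for which $x+zv$ is in the cube. For each pair $e=\{j,k\}$ in the support of $v$, let $z_e$ be the first $z>0$ at which either $z=\bar z$ or $y=x+zv$ satisfies

$$\eta(z)=\min\{y_jy_k,\ (1-y_j)(1-y_k)\}. \tag{5}$$

Put $\eta_e=\eta(z_e)>0$. It is at most the right side of (5), since that side is positive at $z=0$.

Outcome $e$ first goes to $y=x+z_ev$. It then replaces $(y_j,y_k)$ by $(y_j+\tau,y_k-\tau)$, where $\tau$ is a balanced choice between the roots of

$$\tau^2+(y_j-y_k)\tau=\eta_e .$$

Thus $\mathbb E\tau^2=\eta_e$. The transfer preserves $y_j+y_k$ and lowers both products in (5) by $\eta_e$. The point therefore stays in the cube, and $Q$ returns to zero.

If (5) holds at $z_e$, one of the two coordinates becomes integral. Otherwise $z_e=\bar z$, and a coordinate outside $e$ has reached one. We use one further outcome, labeled $0$, which goes to $x-v$ and makes $x_i$ zero.

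*Probabilities.* Choose the outcomes in proportion to

$$\omega_e=\frac{v_jv_k}{\eta_e},\qquad \omega_0=\sum_e\omega_ez_e,$$

and let $\Omega$ be the total weight. Let $Z=z_e$ on outcome $e$ and $Z=-1$ on outcome $0$. Then $\mathbb EZ=0$ and

$$\mathbb EZ^2=\mathbb E[Z(1+Z)]=\frac1\Omega\sum_e\frac{\omega_e\eta_e}{H}=\frac1\Omega .$$

The increments have mean zero. For $e=\{j,k\}$, their covariance is $v_jv_k\mathbb EZ^2-\omega_e\eta_e/\Omega=0$. Hence this is a move.

Until termination, at least one of any two consecutive steps makes a new coordinate integral. There are at most $2N$ steps. Each $z_e$ is found from two quadratic equations, so Cases 1 and 3 cost $O(N^2)$ operations. Case 2 occurs at most once. If it never occurs, the final binary vector has $Q\ge0$ and size in $[L,U]$. ∎

## D Detailed Proofs for Resource Budgets

### D.1 Proof of Theorem 5.1

**The algorithm is well defined.** Since $n\ge512R$, we have $t_j\le1$. Every vector in $[-1,1]^F$ can be applied without leaving the cube, which covers $\tau h_j$ and $\pm z_b$. Also $|J|\ge n/2$, because $\sum_ja_j\le2R$.

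For distinct $k,l\in J$, both $s_kv_k$ and $-s_lv_l$ are at least $1-a_k-a_l\ge1/2$. A total increment $y$ that stays in the cube satisfies $s_ky_k\le1$ and $s_ly_l\le1$. Since $\|t_jh_j\|_\infty\le1$, it follows that $|\tau'|\le4$. Using $vv^\top\preceq2u_ku_k^\top+2u_lu_l^\top$, we get

$$\Sigma\preceq\frac{64}{|J|}\sum_{k\in J}u_ku_k^\top\preceq\frac{128}{n}\cdot\frac{4R}{n}\sum_k\frac{u_ku_k^\top}{a_k}=\rho\sum_k\frac{u_ku_k^\top}{a_k}.$$

The matrix in (4) is thus positive semidefinite, and a Cholesky factorization supplies the decomposition. Its range lies in $\ker\tilde C$, so $\tilde Cz_b=0$. Taking traces and using (3) gives $\nu\le\rho\sum_j1/a_j\le512R$.

**Each iteration is a move.** Each part of the increment has conditional mean zero. By (3) and (4), the total increment $y$ satisfies

$$\mathbb Eyy^\top=\frac1{1+\nu}\Big(\frac1n\sum_jt_jh_jh_j^\top+\Sigma+\sum_b\nu_bz_bz_b^\top\Big)=\frac{\rho}{1+\nu}\operatorname{diag}(1/a_j).$$

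**Bounding the loads.** A load can increase only in a main step with $\tau=t_j$. The increase is then at most

$$t_j\tilde c_j/a_j=\rho n\,\tilde c_j\le(256R/n)\mathbf 1 .$$

Such a step makes a coordinate of $F$ integral, so it occurs at most once for each value of $n$. Its probability in each iteration is at least $1/(2+1024R)$. The expected number of iterations is therefore $O(RN)$, and each takes polynomial time.

The final rounding adds at most $512R$. Starting from $n_0$ fractional coordinates, the total increase is at most

$$512R+256R\sum_{512R\le n\le n_0}\frac1n\ \le\ 1000R\ln(2+n_0/R). \tag{6}$$

**Replacing $N$ by $K$.** We round scale by scale, as in Lovász et al. (1986). Append the row $\mathbf 1^\top$ to $C$ and take $R=r+2$. Choose the least $s_0\ge0$ with $2^{-s_0-1}\le\min_ip_i$.

For $s=s_0,\dots,0$, take the coordinates in $(0,2^{-s})$, multiply them by $2^s$, run Algorithm 1, and scale back. At the start of level $s$, every positive coordinate is at least $2^{-s-1}$. Hence at most $2^{s+1}|x|$ coordinates take part.

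Put $\bar K=2K+10^6R$. As long as each level starts with $|x|\le\bar K$, (6) bounds the accumulated increase of every load by

$$\sum_{s\ge0}2^{-s}\,1000R\ln\Big(2+\frac{2^{s+1}\bar K}R\Big)\le6000R\ln\Big(2+\frac{\bar K}R\Big)\le\frac{\bar K}2 .$$

This applies to the appended row, so $|x|\le K+\bar K/2\le\bar K$ holds inductively. After level $0$ the vector is binary. The middle expression is $O(r\log(2+K/r))$. ∎

### D.2 Proof of Theorem 5.2

**The instance.** Fix an integer $\Gamma\ge1$ and put $M=\Gamma^2m^3$. There are $m$ blocks. Each has classes $k=1,\dots,\ell$, and class $k$ contains $M16^k$ clients with $p_i=1/2$. Thus $K\le\Gamma^2m^416^\ell$.

One resource has cost $1$ for all clients. Each block also has resources that vanish outside it and whose costs on class $k$ are

$$1,\qquad 2^{-k},\qquad (a-2^{-k})^2\quad\text{for }a\in\mathcal A=\{2^{-1},\dots,2^{-\ell}\}.$$

The rank is at most $3m$. Suppose a PSP has overshoot at most $\Gamma\Delta$ on the squared resources and at most $\Delta$ on the others. We show that $\Delta\ge m\ell/1300$. Taking $\Gamma=1$ proves the first statement.

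**Constraints within a block.** Let $T_k$ be the sum of $1-2X_i$ over class $k$. These variables are centered and uncorrelated, with $\mathbb ET_k^2=M16^k$ and $|T_k|\le M16^k$. Put $Y_j=\sum_k2^{-jk}T_k$ for $j=0,1,2$. The constraints say

$$Y_0\ge-2\Delta,\qquad Y_1\ge-2\Delta,\qquad a^2Y_0-2aY_1+Y_2\ge-2\Gamma\Delta .$$

Consequently, for every $a\in\mathcal A$,

$$|Y_1|\le\frac a2(Y_0)_++\frac{|Y_2|+2\Gamma\Delta}{2a}. \tag{7}$$

**A test variable.** Let $Z_k=T_k/(M8^k)$ and $\Phi=\sum_kZ_k$. Then $|Z_k|\le2^k$ and $\mathbb EZ_k^2=4^{-k}/M$. It follows that

$$\mathbb E[Y_1\Phi]=\ell,\qquad \mathbb EY_2^2=M\ell,\qquad \mathbb E\Phi^2\le\frac1{3M},\qquad|\Phi|<2^{\ell+1}.$$

For $j\ge0$, the first $j$ terms of $\Phi$ contribute at most $2^{j+1}$ in absolute value. Chebyshev's inequality for the remaining terms gives $\Pr(|\Phi|>2^{j+2})\le16^{-j}/(12M)$. Hence

$$\mathbb E\Phi^4\le16\,\mathbb E\Phi^2+\sum_{j=0}^{\ell-2}2^{4(j+3)}\frac{16^{-j}}{12M}\le\frac{400\ell}M .$$

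In (7), take the largest $a\in\mathcal A$ with $a|\Phi|\le64$. It exists because $2^{-\ell}|\Phi|<2$. With $\phi=\min(1,|\Phi|)$, this choice satisfies $a|\Phi|\le64\phi$ and $1/a\le2+|\Phi|/32$. Multiplying (7) by $|\Phi|$ and taking expectations gives

$$\ell\le32\,\mathbb E[(Y_0)_+\phi]+\mathbb E\Big[(|Y_2|+2\Gamma\Delta)\Big(|\Phi|+\frac{\Phi^2}{64}\Big)\Big].$$

By Cauchy–Schwarz, the terms involving $Y_2$ total at most $\sqrt{\ell/3}+5\ell/16\le0.9\ell$. Those involving $\Delta$ total at most $2\Gamma\Delta/\sqrt M\le2\Delta/m$. Therefore

$$\frac\ell{10}\le32\,\mathbb E[(Y_0)_+\phi]+\frac{2\Delta}m. \tag{8}$$

**Adding the blocks.** Index blocks by $b$ and put $Y=\sum_bY_0^b$. The global resource gives $Y\ge-2\Delta$. Since $\mathbb EY=0$, we have $\mathbb EY_+\le2\Delta$. Moreover,

$$\sum_b(Y_0^b)_+\le Y_++2m\Delta,\qquad \mathbb E\max_b\phi_b\le\Big(\sum_b\mathbb E\Phi_b^2\Big)^{1/2}\le\frac1m .$$

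As $\phi_b\le1$, these imply $\sum_b\mathbb E[(Y_0^b)_+\phi_b]\le4\Delta$. Summing (8) over blocks yields $m\ell/10\le130\Delta$.

**Using few resources.** We use the folding idea of Ben-Tal & Nemirovski (2001) and Hrubeš (2012). For real $u,v$, with positive and negative parts $u_\pm,v_\pm\ge0$,

$$\sinh^2(u-v)=\sinh^2(|u|-|v|)+\sinh(2u_+)\sinh(2v_-)+\sinh(2u_-)\sinh(2v_+).$$

Centering an arithmetic progression of even length and taking absolute values gives one of half the length. By induction, the matrix $\sinh^2(u-v)$ on a progression of length $2^q$ is a sum of $2q$ nonnegative rank-one matrices. Now

$$(2^{-j}-2^{-k})^2=2^{2-j-k}\sinh^2\big(\tfrac{\ln2}{2}(j-k)\big).$$

For $\ell=2^q$ we can therefore write $(2^{-j}-2^{-k})^2=\sum_{s=1}^{2q}\alpha_s(j)\beta_s(k)$ with nonnegative factors. Normalize so that $\max_k\beta_s(k)=1$, which forces $\alpha_s(j)\le1$.

Replace the squared resources of each block by the $2q$ resources $\beta_s$. Overshoot $\Delta$ on these implies overshoot at most $2q\Delta$ on the squared resources. The preceding argument with $\Gamma=2q$ proves the second statement. ∎

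### D.3 Proof of Theorem 5.3

**Reductions.** The nonnegative vectors in the row space of $C$ form a cone with at most two generators. Normalize each generator to have largest entry one. Every row of $C$ is a combination of them with coefficients in $[0,1]$, so it suffices to treat two rows.

Split the clients according to which of their two costs is larger and the dyadic range of that cost. Sample the parts independently, rounding zero-cost clients independently as well. The overshoots add as a geometric series. We may thus assume that the two costs are $c_i\in[1/2,1]$ and $c_i\theta_i$, with $\theta_i\in[0,1]$.

A PSP supported on a set $\mathcal X$ exists exactly when $(p_i,p_ip_j)_{i<j}$ lies in the convex hull of the corresponding vectors for $X\in\mathcal X$. By separation, it suffices to find, for each multilinear quadratic $f$, a binary $X$ with

$$f(X)\le f(p),\qquad CX\le Cp+O(1)\mathbf 1 .$$

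Let $x$ minimize $f$ over $\{z\in[0,1]^N:Cz\le Cp\}$. Put $\delta_i=x_i(1-x_i)$, and give client $i$ the weight $\mu_i=c_i^2\delta_i$.

For a nonempty set $F$ of fractional clients, let $\bar\theta$ be the weighted mean of $\theta$ on $F$, and let $w=\max_F\theta-\min_F\theta$. Call $F$ *regular* if

$$\sum_F\mu_i\ge12,\qquad\sum_F\mu_i(\theta_i-\bar\theta)^2\ge12w^2 .$$

**Rounding a regular set.** We make the coordinates in $F$ binary without increasing $f$, while each load increases by at most $14$. Restrict all vectors and matrices to $F$.

Let $D=\operatorname{diag}(\delta)$, $b_1=c$ and $b_2=(c_i(\theta_i-\bar\theta)/w)_i$, omitting $b_2$ if $w=0$. These vectors form a $D$-orthogonal basis of the row space. With $h_j=Db_j$ and $s_j=b_j^\top Db_j$, we have

$$s_j\ge12,\qquad|(h_j)_i|\le\delta_i,\qquad Ch_1=(s_1,\bar\theta s_1)^\top,\qquad Ch_2=(0,ws_2)^\top .$$

The Hessian $A$ of $f$ has zero diagonal. By minimality of $x$, it is positive semidefinite on $\ker C$. The matrix $\Pi=I-\sum_jh_jb_j^\top/s_j$ projects onto this kernel. Hence $P=\Pi^\top A\Pi\succeq0$ has the same quadratic form as $A$ there. Writing $\beta_j=-h_j^\top Ah_j$, we obtain

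$$0\le\sum_i\delta_iP_{ii}=\operatorname{tr}\Big[A\Big(D-\sum_j\frac{h_jh_j^\top}{s_j}\Big)\Big]=\sum_j\frac{\beta_j}{s_j}\le\frac{2\beta}s,$$

where $(\beta,s,h)$ belongs to the index maximizing $\beta_j/s_j$.

The point $x-h$ is feasible, so $\nabla f(x)^\top h\le-\beta/2$. Thus $x'=x+(12/s)h$ lies in the cube, increases each load by at most $12$, and satisfies $f(x')\le f(x)-6\beta/s$. Define

$$\hat f(z)=f(z)+\frac32\sum_iP_{ii}z_i(1-z_i).$$

Since $x_i'(1-x_i')\le2\delta_i$, we have $\hat f(x')\le f(x)$.

We now use pipage rounding (Ageev & Sviridenko, 2004). Any three fractional coordinates support a nonzero $y\in\ker C$. Since $y^\top Py\le3\sum_iP_{ii}y_i^2$, the function $\hat f$ is concave along $y$. Go to an endpoint in the cube at which $\hat f$ is no larger, and repeat. The last two fractional coordinates are rounded using concavity in each coordinate, which adds at most $2$ to each load. At the end $\hat f=f$, as required.

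**Thinning a light set.** Let $E$ be a set of fractional clients of weight less than $432$, and let $0<\varepsilon\le1/4$. Then $\sum_E\min(x_i,1-x_i)=O(1)$. We make two moves on disjoint sets of coordinates, rescaling afterwards.

- For clients with $c_ix_i<\varepsilon$, round the numbers $c_ix_i/\varepsilon$ by Lemma B.1. If their sum is $\kappa$, we obtain at most $\kappa+2$ ones.
- For clients with $c_i(1-x_i)<\varepsilon$, round the numbers $c_i(1-x_i)/\varepsilon$ by Theorem 3.1. If their sum is $\kappa'$, take $L=\lfloor\kappa'\rfloor-1$ and $U=\lceil2\kappa'\rceil$. Condition (2) holds, and we obtain between $\kappa'-3$ and $2\kappa'+2$ ones.

The first load increases by at most $5\varepsilon$. The sums $\kappa,\kappa'$ and the number of untouched clients are all $O(1/\varepsilon)$. Hence all but $O(1/\varepsilon)$ coordinates of $E$ now equal the integer nearest their old value. Every later binary outcome therefore satisfies

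$$\sum_{i\in E}|X_i-x_i|=O(1/\varepsilon). \tag{9}$$

**Rank one.** If $\theta$ is constant, the set of fractional clients is either regular or has weight less than $12$. In the second case, thin it with $\varepsilon=1/4$ and round independently. By (9), the overshoot is $O(1)$. These operations are moves, so some outcome does not increase $f$. This proves the theorem for rank one.

**Rank two.** Start with the set $F$ of all fractional clients. While $F$ is nonempty and not regular, remove a group as follows.

- If $F$ has weight less than $12$, remove all of it.
- Otherwise $w>0$, and one outer third of the range of $\theta$ is at distance at least $w/6$ from $\bar\theta$. Its clients have weight less than $432$, since $F$ is not regular. Remove them.

This produces groups $E_1,E_2,\dots$, and the range shrinks by a factor of at least $3/2$ at each removal. If there are any groups, let $\theta^*$ be the parameter of a client in the last one. Then $|\theta_i-\theta^*|\le(2/3)^{k-1}$ on $E_k$.

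First round the remaining regular set, if there is one. Next thin each $E_k$ with $\varepsilon=1/(4k^2)$. Finally, round all groups together using the rank-one result for the row $c$. On the groups, the first load increases by $O(1)$. By (9), the second increases by at most

$$\theta^*\cdot O(1)+\sum_k(2/3)^{k-1}O(k^2)=O(1).$$

The operations on the groups are moves, so some outcome does not increase $f$. ∎

### D.4 Proof of Theorem 4.1

Part 1 is Theorem 5.3, and the other upper bounds follow from Theorem 5.1. The lower bounds follow from Theorem 5.2 with these parameters, adding zero rows when necessary.

For part 2, take $m=\lfloor r/3\rfloor$ and $\ell=\lfloor\log_{16}(K/m^4)\rfloor$. Since $K/m^4\ge81K^{1/5}$, we have $\ell\ge\max(1,\frac15\log_{16}K)$.

For part 3, let $\ell=2^q$ be the largest power of two with $4\cdot32^\ell\le K^{1/5}$. Then $\ell=\Theta(\log K)$ and $q\le\log_2\log_2K$. Take $m=\lfloor(d-1)/(2q+2)\rfloor\ge1$. Since $q^2\le2^\ell$ and $m^4\le K^{4/5}$, the instance has budget at most $K$. Its overshoot is $\Omega(d\log K/\log\log K)$.

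For part 4, with $d\ge5$, take $m=1$ and $q=\lfloor(d-3)/2\rfloor$. ∎
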